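# Replica Symmetry Breaking in On-Line Hebbian Learning with Restricted Training Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamical replica theory closes the macroscopic laws of learning from $p=\alpha N$ examples by averaging uniformly over the weight vectors that share the current order parameters. We prove that this average breaks replica symmetry in the benchmark case of the theory, on-line Hebbian learning in a perceptron. The results hold for every $\alpha>0$, with Gaussian inputs, at early times, and for initial weights that are small compared with the learning rate. With zero initial weights, the overlap of two replicas fails to concentrate at every sufficiently small time $t>0$. With initial weights of squared size $d\to0$ (in units of the learning rate, orthogonal to the teacher), there is a transition at $t_c=8d^2\log(1/d)$. For fixed $t/t_c$ the rescaled overlaps converge to Parisi's one-step form, with parameter $m=\min(1,\sqrt{t_c/t})$. In the same limit we evaluate a component of the Green's function without any ansatz and find that it differs from the true one. No scheme of replica symmetry breaking can therefore make the closure exact, even for the Hebb rule.

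## 1 Introduction

When a perceptron with $N$ inputs is trained on a fixed set of $\alpha N$ questions, its weights become correlated with these questions and its local fields cease to be Gaussian. Coolen and Saad (1998) proposed to describe this situation with dynamical replica theory (Coolen et al, 1996). They added the joint distribution $P[x,y]$ of student and teacher fields to the usual order parameters $Q$ and $R$, and obtained explicit equations in two steps:

- *Equipartitioning.* The distribution of the student vector is replaced by the uniform one on the sub-shell with the given $\{Q,R,P\}$, and the result is averaged over training sets.
- *Replica symmetry (RS).* Two independent samples from the sub-shell are assumed to have a non-random overlap.

Their test case was the exactly solvable Hebb rule. They listed replica symmetry breaking (RSB) as a route to a better theory and asked for its onset, while judging it improbable for this rule. The discrepancy which prompted their question involved a jump term missing from the equation for $P$, which was later restored (Coolen and Saad, 1999a). The corrected RS theory is exact for batch Hebbian learning, but its exactness for on-line Hebbian learning was left undecided (Coolen and Saad, 1999b).

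Exact descriptions of the dynamics by two-time functions are now available (Heimel and Coolen, 2001), with proofs for smooth rules (Celentano et al, 2021; Fan and Wang, 2026). They do not describe the sub-shell. On the static side, RSB is predicted for non-convex perceptrons (Franz et al, 2017), and a variational formula for the free energy has been obtained for bounded continuous potentials (OpenAI, 2026). The field distributions that a Gaussian training set admits have been studied by Montanari and Zhou (2022) and Huang et al (2026). We know of no earlier proof that the sub-shell of a learning trajectory breaks replica symmetry.

In this paper we evaluate the sub-shell average at the exact order parameters of on-line Hebbian learning, which is where it must be correct if the theory is to be exact. For Gaussian inputs and any $\alpha>0$ we obtain three results.

- *The onset of RSB.* In the limit of small initial weights there is a sharp onset time, and on that time scale we determine the joint law of all rescaled overlaps (Theorem 1).
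- *Its persistence.* RS fails at all sufficiently small times beyond the onset. For zero initial weights it fails immediately (Theorem 2).
- *A limit to what RSB can repair.* On the time scale of the onset, the exactly evaluated closure produces a drift of the fields which the learning process does not have (Theorem 3).

The mechanism is as follows. At an early time $t$ about $tN$ questions have been presented, and their fields stand out. The distribution $P$ records how many questions stand out, but not which. Equipartitioning sums over all choices, and favours sets of mutually aligned questions because they leave more room for the weight vector. This sum freezes like the random energy model of Derrida (1981).

The closest earlier work is thus on large-average submatrices (Bhamidi et al, 2017; Gamarnik and Li, 2018; Gamarnik et al, 2019), whose analogy with the random energy model was worked out with replicas by Erba et al (2023). Our counting of aligned sets follows that literature, and combines second moments with concentration as in Frieze (1990). Describing states by spherical bands follows Subag (2017). The passage from an overlap gap and identities of Ghirlanda–Guerra (1998) type to Poisson–Dirichlet statistics is due to Talagrand (2003). Two further ingredients are needed here. One is a construction of states which meet the functional constraint $P$ exactly. The other is a set of identities which hold without perturbing the measure and from which the function conjugate to $P$ drops out.

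Section 2 defines the sub-shell. Section 3 determines its volume and typical states, and section 4 derives the identities. In section 5 we combine them to obtain the three theorems, and compare with batch learning.

## 2 From the Hebb Rule to its Sub-Shells

### 2.1 Definitions

The questions $\xi^1,\ldots,\xi^p$ are independent standard Gaussian vectors in $\mathbb R^N$, with $p/N\to\alpha$. (Coolen and Saad use binary questions; our proofs require Gaussian ones.) The teacher $B$ is a unit vector, and $y_\mu=B\cdot\xi^\mu$. At the events of a Poisson process of rate $N$ a question is drawn uniformly from the training set, and the student is updated as
$$J\to J+\frac{\eta}{N}\,\xi^\mu\,{\rm sgn}(y_\mu).$$
The initial vector is independent of the questions. We write $Q=J^2$, $R=J\cdot B$, and
$$d=(Q_0-R_0^2)/\eta^2\ge0 .$$

Put $n=N-1$ and identify $B^\perp$ with $\mathbb R^n$. Let $X$ be the $p\times n$ matrix with rows $g^\mu={\rm sgn}(y_\mu)(\xi^\mu-y_\mu B)$. Its entries are independent standard Gaussians, independent of the $y_\mu$. We parametrize the student by
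$$J=RB+\sqrt{Q-R^2}\;w,\qquad u=Xw .$$
Its fields are $x_\mu=Ry_\mu+\sqrt{Q-R^2}\,{\rm sgn}(y_\mu)u_\mu$. Prescribing $P[x,y]$ therefore amounts to prescribing the empirical law of $(u_\mu,y_\mu)$.

The numbers $K_\mu$ of presentations up to time $t$ are independent Poisson variables with mean $s=t/\alpha$. The part of $J(t)-J(0)$ orthogonal to $B$ is $(\eta/N)\sum_\mu K_\mu g^\mu$. Separating one term from this sum gives the exact solution of Rae et al (1999). For $N\to\infty$ one has $Q-R^2=\eta^2/\lambda^2$, and the empirical law of $(u_\mu,y_\mu)$ tends to that of
$$(\mathsf u,\mathsf y),\qquad \mathsf u=\lambda\mathsf K+\mathsf z,\qquad \lambda=(d+t+t^2/\alpha)^{-1/2}. \tag{2.1}$$
Here $\mathsf K$ is Poisson with mean $s$, the variables $\mathsf z,\mathsf y$ are standard Gaussian, and all three are independent. We will use the short-hands
$$\rho=t\lambda^2,\qquad \Sigma=t\log\frac1t,\qquad \beta=\frac{\rho}{2\sqrt\Sigma},\qquad h=\min(\rho,2\sqrt\Sigma). \tag{2.2}$$
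Note that $\rho(1+s)\le1$. The ratio $\beta$ will act as an inverse temperature.

### 2.2 Equipartitioning

We fix $R$ exactly, and give the $\delta$-functions for $Q$ and $P$ a Gaussian width which is removed after $N\to\infty$. With $D\hat x$ the standard Gaussian measure, put
$$\Delta_P(u)=\Big(\frac{|u|^2}{p}-\mathbb E\,\mathsf u^2\Big)^2+\int\! D\hat x\,D\hat y\;\Big|\frac1p\sum_\mu e^{i\hat xu_\mu+i\hat yy_\mu}-\mathbb E\,e^{i\hat x\mathsf u+i\hat y\mathsf y}\Big|^2 ,$$
$$\Delta(w)=(|w|^2-1)^2+\Delta_P(Xw).$$
Thus $\Delta\to0$ means that $|w|\to1$ and that the field distribution converges to (2.1), together with the second moment of $u$. The sub-shell average is
$$\langle f\rangle=\frac1Z\int\! dw\;e^{-n\Delta(w)/\varepsilon}f(w), \tag{2.3}$$
where $dw$ is Lebesgue measure, normalized to give the unit ball volume 1.

Replicas $w^1,w^2,\ldots$ are independent samples from (2.3) with the same training set. The symbol $\mathbb E$ averages over both replicas and training sets. We write $q_{ab}=w^a\cdot w^b$. The spin-glass order parameter of Coolen and Saad is $[R^2+(Q-R^2)q_{12}]/Q$, so RS is the statement that $q_{12}$ becomes non-random.

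### 2.3 Choice of Observables

Let $t'=\alpha(1-e^{-s})$ and $k=\lfloor t'n\rfloor$. To leading order, $k$ is the number of questions seen so far. For a set $S$ of $k$ questions define
$$\sigma_S=\frac{1_S}{\sqrt k},\qquad v_S=\frac{X^T\sigma_S}{\sqrt n},\qquad \mathcal E_S=|v_S|^2-1,\qquad U_S=\frac1{kp}\sum_{\mu\in S}\sum_{\nu\ne\mu}g^\mu\cdot g^\nu .$$
The excess $\mathcal E_S$ measures the mutual alignment of the questions in $S$. The quantity $U_S$ measures the drift which their fields receive from the other questions; it is a component of the Green's function.

Let $S(w)$ be the set of indices of the $k$ largest entries of $Xw$. For replica $a$ we write $S^a,v^a,\mathcal E_a,U_a$ for the corresponding objects, and
$$\theta_{ab}=|S^a\cap S^b|/k,\qquad A_{ab}=w^a\cdot v^b=\frac1{\sqrt{nk}}\sum_{\mu\in S^b}u^a_\mu .$$
We will also need the quadratic form
$$T(V)=|XV|^2/n-(1+\alpha)|V|^2 .$$

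A *sub-shell limit* is any weak limit of the joint law of these scalar observables, obtained by sending first $N\to\infty$ and then $\varepsilon\to0$ along subsequences. Such limits exist, because the observables will be seen to be bounded with probability tending to one. When further observables are introduced we pass to further subsequences. Our results hold for every sub-shell limit.

## 3 Geometry of the Sub-Shell

From now on $\alpha$ is fixed, and we follow a sequence of parameters $(t,d)$ with
$$t\to0,\qquad \beta\to\beta_\infty\in(0,\infty]. \tag{3.1}$$
This limit is taken last. The symbols $o$, $O$ and $\asymp$ refer to it, and denote deterministic bounds which are the same for all sub-shell limits. They absorb errors that vanish as $N\to\infty$, $\varepsilon\to0$ at fixed $t$. "With high probability" (w.h.p.) refers to $N\to\infty$. For small $t$ we have $h\asymp\sqrt\Sigma$ and $\lambda^2\ge t^{-1/2}$.

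We use two standard facts.

- If a set has standard Gaussian measure at least $e^{-r^2/2}$, its $(r+r')$-neighbourhood has measure at least $1-e^{-r'^2/2}$. For sets of measure at least $\frac12$ one may take $r=0$ (Ledoux, 2001).
- W.h.p. $\|X\|=O(\sqrt n)$, and a fixed collection of at most $n/4$ rows of $X$ has all its singular values above $\sqrt n/3$ (Davidson and Szarek, 2001).

### 3.1 Preliminary Estimates

*Consequences of the constraint.* If $\Delta(w)$ is small we may write $u_\mu=\lambda K_\mu+z_\mu$, up to an error that is small in mean square, with the empirical law of $(K_\mu,z_\mu)$ close to that of $(\mathsf K,\mathsf z)$. Only $O(t^{10})n$ indices have $|z_\mu|>\lambda/4$. Hence $S(w)$ differs from $\{\mu:K_\mu\ge1\}$ in $O(t^{10})n$ places. By Cauchy–Schwarz, so few indices contribute $O(t^4)$ to any $A_{ab}$.

It follows that as $\Delta\to0$ the quantity $A_{aa}$ tends to a number $A=\lambda t/\sqrt{t'}+O(t^4)$, which is fixed by (2.1). Moreover $\sum_\mu|K_\mu-1_{S(w)}(\mu)|=O(t^2)n$, and the sum of $|z_\mu|$ over any $k$ indices is $O(k\sqrt{\log(1/t)})$. Since $\sqrt\Sigma=o(\sqrt\rho)$, we obtain
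$$A^2=\rho\,(1+O(t)),\qquad A_{ab}=\sqrt\rho\,(\theta_{ab}+o(1)). \tag{3.2}$$

Next, $A_{11}+A_{22}-A_{12}-A_{21}=(nk)^{-1/2}(u^1-u^2)\cdot(1_{S^1}-1_{S^2})$. Apart from $O(t^{10})n$ exceptions, each of the $2(1-\theta_{12})k$ terms of this inner product is at least $\lambda/2$. Therefore
$$2A-A_{12}-A_{21}\ \ge\ \tfrac12\sqrt\rho\,(1-\theta_{12})-O(t^4). \tag{3.3}$$

*Statistics of fixed sets.* Splitting the columns of $X$ into their parts along and orthogonal to $\sigma_S$ gives
$$Xv_S/|v_S|=\sqrt n\,|v_S|\,\sigma_S+\gamma_S , \tag{3.4}$$
where $\gamma_S$ is a standard Gaussian vector in $\sigma_S^\perp$, independent of $v_S$. Consequently
$$T(v_S)=(1+\mathcal E_S)(\mathcal E_S+\zeta_S),\qquad \zeta_S=|\gamma_S|^2/n-\alpha . \tag{3.5}$$
The variable $n|v_S|^2$ is $\chi^2_n$. For $0\le x=O(\sqrt\Sigma)$, Cramér's theorem gives
$$\Pr(\pm\mathcal E_S\ge x)=e^{-n[x^2/4+o(\Sigma)]},\qquad \Pr(|\zeta_S|\ge x)\le e^{-n[x^2/(4\alpha)+o(\Sigma)]}. \tag{3.6}$$

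If $S$ and $S'$ have overlap $\theta$, then $n(|v_S|^2+|v_{S'}|^2)$ is a sum of two independent $\chi_n^2$ variables with coefficients $1\pm\theta$. Hence
$$n^{-1}\log\mathbb E\,e^{cn(\mathcal E_S+\mathcal E_{S'})}=2c^2(1+\theta^2)+O(c^3).$$
The choice $c=x/[2(1+\theta^2)]$ gives $\Pr(\mathcal E_S,\mathcal E_{S'}\ge x)\le\exp n[-x^2/(2+2\theta^2)+o(\Sigma)]$.

*Counting.* There are $e^{n[\Sigma+O(t)]}$ sets of size $k$. By (3.6), w.h.p. they all obey $|\mathcal E_S|\le2\sqrt\Sigma\,(1+o(1))$. The expected number with excess at least $h(1+o(1))$ is $e^{n[\Gamma+o(\Sigma)]}$, where
$$\Gamma=\Sigma-h^2/4\ \ge0 .$$
The number of pairs with overlap $\theta$ is at most $\binom pk2^k\binom p{(1-\theta)k}\le e^{n[(2-\theta)\Sigma+O(t)]}$. Since $h^2\le4\Sigma$, the expected number of such pairs in which both sets have excess at least $h(1+o(1))$ is at most
$$\exp n\Big[2\Gamma-\theta\Sigma+\frac{h^2\theta^2}{2(1+\theta^2)}+o(\Sigma)\Big]\le\exp n\Big[2\Gamma-\Sigma\,\frac{\theta(1-\theta)^2}{1+\theta^2}+o(\Sigma)\Big], \tag{3.7}$$
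uniformly in $\theta$.

### 3.2 Lower Bound for the Volume

Define
$$\phi(x)=\frac12\log\Big(1-\frac{\rho}{1+x}\Big),\qquad \Lambda=\frac{h\rho}{1+h-\rho},$$
with $\phi=-\infty$ where the argument of the logarithm is not positive. We have $h^2\le h\rho\le\Lambda\le1$. The function $\phi$ is increasing and concave, with $\phi'(x)=\rho/[2(1+x)(1+x-\rho)]$. In particular $\phi(h+o(h))=\phi(h)+o(\Lambda)$.

We now show that for every fixed $\varepsilon$, w.h.p.,
$$n^{-1}\log Z\ \ge\ \Gamma+\phi(h)-o(\Lambda), \tag{3.8}$$
with an error term independent of $\varepsilon$. This requires states with $\Delta\to0$ at fixed $t$. We condition on the $y_\mu$ throughout.

*Step 1: aligned sets.* Let $\ell=\lfloor\min(\alpha,\frac14)/(2t')\rfloor$. We call the first $k\ell$ questions the pool, and write $X_0$ for the corresponding rows of $X$. Sort the pool by $y_\mu$ and cut it into $k$ consecutive blocks of length $\ell$. A transversal is a set with one question from each block. On every transversal, and on its complement in the pool, the empirical law of the $y_\mu$ tends to the standard Gaussian, uniformly in the transversal.

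There are $\ell^k=e^{n[\Sigma+O(t)]}$ transversals. Let $\mathcal N$ count those with $\mathcal E_S\ge h$. By (3.6) and (3.7),
$$\mathbb E\mathcal N=e^{n[\Gamma+o(\Sigma)]},\qquad \mathbb E\mathcal N^2\le e^{n[2\Gamma+o(\Sigma)]}.$$
The Paley–Zygmund inequality gives $\Pr(\mathcal N\ge\frac12\mathbb E\mathcal N)\ge e^{-n\,o(\Sigma)}$. By Gaussian concentration, $X_0$ is w.h.p. within Frobenius distance $o(\sqrt{n\Sigma})$ of this event. Each $|v_S|$ is an $n^{-1/2}$-Lipschitz function of $X_0$. Thus w.h.p. at least $e^{n[\Gamma-o(\Sigma)]}$ transversals have $\mathcal E_S\ge h-o(h)$. We call these aligned.

*Step 2: a centre with prescribed fields.* For each transversal $S$ fix an integer vector $K$ supported on $S$, depending only on $S$ and the $y_\mu$. Choose it so that on $S$ the empirical law of $(K_\mu,y_\mu)$ tends to that of $(\mathsf K,\mathsf y)$ given $\mathsf K\ge1$, together with the second moment of $K$.

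Consider the vectors $z\perp\sigma_S$ on the pool whose entries are empirically standard Gaussian and independent of $(K_\mu,y_\mu)$. By this we mean that the joint empirical law and the second moment of $z$ are correct within a tolerance that vanishes as $N\to\infty$. If it vanishes slowly enough, these vectors form a set of Gaussian measure at least $\frac12$. By concentration and a union bound, w.h.p. every transversal has such a $z$ with
$$|z-\gamma_S|\le2\sqrt{n\Sigma},$$
where $\gamma_S$ is now restricted to the pool.

Let $S$ be aligned. Put $r=\lambda(\sigma_S\cdot K)/(\sqrt n\,|v_S|)$, so that $r^2=\rho(1+O(t))/(1+\mathcal E_S)$. Let $K^\perp$ be the part of $K$ orthogonal to $\sigma_S$; then $|K^\perp|^2=O(t^2)n$. For $q$ in the interval $I=[r^2,r^2(1+40\Sigma)]$ define
$$\bar w(q)=r\frac{v_S}{|v_S|}+X_0^T(X_0X_0^T)^{-1}\Big[\lambda K^\perp+r(z-\gamma_S)+(\sqrt q-r)z\Big].$$
By (3.4) its fields on the pool are exactly
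$$X_0\bar w(q)=\lambda K+\sqrt q\,z .$$
The bracket is orthogonal to $\sigma_S$, so the second term of $\bar w(q)$ is orthogonal to $v_S$. The length of this term is at most $3r[2\sqrt\Sigma+O(\sqrt t)+O(\Sigma)]$. For small $t$ the continuous map $q\mapsto|\bar w(q)|^2$ therefore sends $I$ into itself, and has a fixed point. At this fixed point
$$|\bar w|^2=q\le\frac{\rho}{1+h-o(h)}<1 .$$

*Step 3: the band around the centre.* Let $w=\bar w+\sqrt{1-q}\,\omega$, with $\omega$ a uniformly random unit vector orthogonal to $\bar w$. Then $|w|=1$, and the fields on the pool are
$$\lambda K+\sqrt q\,z+\sqrt{1-q}\,X_0\omega .$$
Up to a vector of vanishing length, $\omega=g/\sqrt n$ with $g$ standard Gaussian. The entries of $X_0g/\sqrt n$ are centred Gaussians with variances tending to 1. Empirical averages of Lipschitz functions of these entries concentrate, since they are $O(n^{-1/2})$-Lipschitz in $g$, and so does the root mean square of the fields. Thus $u-\lambda K$ is empirically standard Gaussian and independent of $(K_\mu,y_\mu)$ on the pool.

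The rows outside the pool have not been used, so their fields are independent standard Gaussians. Hence, with probability tending to one uniformly in $S$, we have $\Delta(w)\to0$ and $|S(w)\triangle S|=O(t^{10})n$. By Markov's inequality, w.h.p. this holds for at least half of all pairs $(S,\omega)$.

Both properties survive a displacement of $w$ by $1/n$. A band thickened by this amount has volume $(1-q)^{n/2}e^{-O(\log n)}\ge e^{n[\phi(h)-o(\Lambda)]}$. The bound on $|S(w)\triangle S|$ shows that each $w$ is counted for at most $e^{n\,o(\Sigma)}$ sets $S$. Summing over the aligned transversals proves (3.8).

### 3.3 Typical States and Pairs

The region $\Delta>\sqrt\varepsilon$ contributes at most $\exp n[C-1/(2\sqrt\varepsilon)]$ to $Z$, with $C$ an absolute constant. By (3.8) it is negligible for small $\varepsilon$, and we discard it.

The remaining states with $S(w)=S$ obey $|w|=1$ and $w\cdot v_S=A$, up to errors vanishing with $\varepsilon$. They therefore lie in a ball $\mathcal B_S$ with centre $Av_S/|v_S|^2$ and squared radius $1-A^2/|v_S|^2$, up to such errors. By (3.2),
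$${\rm vol}(\mathcal B_S)\le e^{n\phi(\mathcal E_S+O(t))}. \tag{3.9}$$
In what follows $\delta>0$ is arbitrary and fixed. Each conclusion then also holds for some $\delta$ tending to zero slowly with $t$.

*The excess.* Divide the range $|x|\le2\sqrt\Sigma(1+o(1))$ into finitely many cells of width $o(h)$. By (3.6), (3.9) and Markov's inequality, w.h.p. the sets with excess in the cell at $x$ contribute at most
$$\exp n\big[\Sigma-x^2/4+\phi(x+o(h))+o(\Sigma)\big]$$
to $Z$. We compare this with (3.8).

- If $\beta_\infty<\infty$, then $\rho\asymp\sqrt\Sigma$, $\Lambda\asymp\Sigma$ and $\phi(x)=\phi(0)+\rho x/2+o(\Sigma)$. On $|x|\le2\sqrt\Sigma$ the function $\rho x/2-x^2/4$ is largest at $h$, and lies at least $(x-h)^2/4$ below its maximum.
- If $\beta_\infty=\infty$, then $h=2\sqrt\Sigma$, $\Gamma=0$ and $\Sigma=o(\Lambda)$. By concavity, $\phi(x+o(h))\le\phi(h)-\delta\Lambda/3$ for $x\le(1-\delta)h$.

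In both cases the cells with $|x-h|>\delta h$ are negligible. So $\mathcal E_1=h(1+o(1))$, and we call sets with such an excess typical. The balls of the typical sets have total volume at most $e^{n[\Gamma+\phi(h)+o(\Lambda)]}$. Each typical set has sub-shell probability at most $e^{-n[\Gamma-o(\Lambda)]}$.

*Rare families.* A family of typical sets is negligible if its expected size is at most $e^{n[\Gamma-c\Sigma]}$ for some fixed $c>0$. For $\beta_\infty<\infty$ this follows from $\Lambda\asymp\Sigma$. For $\beta_\infty=\infty$ the family is w.h.p. empty. The same holds for families of pairs, with $2\Gamma$ in place of $\Gamma$.

By (3.6) and the independence of $\zeta_S$ and $\mathcal E_S$, this applies to the typical sets with $|\zeta_S|>\delta h$. Hence (3.5) gives $T(v^1)=h(1+o(1))$. By (3.7) it also applies to the typical pairs with $\delta\le\theta\le1-\delta$.

*Overlaps of weight vectors.* Fix $w^2$. For typical $S$ the ball $\mathcal B_S$ has squared radius at most $2(1+h-\rho)$. The fraction of it on which $w\cdot w^2$ differs by more than $\delta\rho$ from its central value is at most
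$$2\exp\Big[-\frac{n\delta^2\rho^2}{8(1+h-\rho)}\Big]\le2e^{-n\delta^2\Lambda/8}.$$
Summing over $S$ and comparing with (3.8) gives $q_{12}=AA_{21}/|v^1|^2+o(\rho)$. By (3.2) this equals $\rho(\theta_{12}+o(1))$.

The states $w^1$ with $q_{12}^2>1-h/2$ lie in two balls of squared radius $h/2$, up to errors vanishing with $\varepsilon$. They are negligible, since (3.8) gives $n^{-1}\log Z\ge\frac12\log h-o(1)$.

*Nearby sets.* For any fixed unit vector $\sigma\in\mathbb R^p$, the variable $T(X^T\sigma/\sqrt n)$ has the law (3.5). Its modulus exceeds $\delta h$ with probability at most $e^{-cn\delta^2\Sigma}$, with $c>0$ fixed. The vectors $1_S-1_{S'}$ with overlap $\theta=1-o(1)$ have entries $0,\pm1$ and support of size $o(k)$, so there are only $e^{n\,o(\Sigma)}$ of them. Since $|\sigma_S-\sigma_{S'}|^2=2(1-\theta)$, a union bound gives $T(v_S-v_{S'})=o(h)(1-\theta)$ for all of them.

### 3.4 Resume

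In the limit $N\to\infty$, for all sufficiently small $\varepsilon$, and hence in every sub-shell limit, the following hold almost surely for $a\ne b$:
$$\mathcal E_a=h(1+o(1)),\qquad T(v^a)=h(1+o(1)), \tag{3.10}$$
$$\theta_{ab}(1-\theta_{ab})=o(1),\qquad q_{ab}=\rho\,(\theta_{ab}+o(1)),\qquad q_{ab}^2\le1-h/2, \tag{3.11}$$
$$T(v^a-v^b)=o(h)(1-\theta_{ab})\quad\text{if }\theta_{ab}>\tfrac12 . \tag{3.12}$$
Two replicas thus single out either almost the same questions or almost disjoint ones. Estimates on the exponential scale cannot show that both alternatives have positive probability. For that we need exact relations.

## 4 Exact Relations Between Replicas

Define the forces conjugate to the length of $w$ and to the mean of $u$:
$$\kappa=\frac4\varepsilon(|w|^2-1),\qquad \chi=-\frac1\varepsilon\,\frac{d}{d\varsigma}\Delta_P(u+\varsigma\mathbf 1)\Big|_{\varsigma=0},$$
where $\mathbf 1=(1,\ldots,1)$.

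Integration over the unit ball gives $Z\ge\exp[-Cn(1+\|X\|^2/n)^2/\varepsilon]$. Together with the quartic confinement in (2.3), this shows that at fixed $\varepsilon$ all moments of $|w|$, and hence of all our observables, are bounded uniformly in $N$. We may therefore differentiate under the integrals below, and let $N\to\infty$ in expectations.

### 4.1 Linear Transformations of the Input Space

For an $n\times n$ matrix $M$ consider the flow
$$X\to Xe^{\varsigma M},\qquad w^a\to e^{-\varsigma M}w^a\quad(a\le j),$$
and let $\mathcal D_M$ be the derivative along it at $\varsigma=0$. This flow leaves all fields $u^a$ unchanged. It therefore leaves unchanged $\Delta_P$, the sets $S^a$, and all $\theta_{ab}$ and $A_{ab}$.

The divergence of the flow is $(p-j)\,{\rm tr}M$. Changing variables inside $Z$ gives
$$\mathcal D_M\log Z=-{\rm tr}M+n\langle\kappa\,w\cdot Mw\rangle .$$
The joint density of $(X,w^1,\ldots,w^j)$ is proportional to $e^{-{\rm tr}X^TX/2}Z^{-j}\prod_ae^{-n\Delta(w^a)/\varepsilon}$. Let $F$ be a function of these variables that is differentiable along the flow, with $F$ and $\mathcal D_MF$ of polynomial growth. A change of variables along the flow gives
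$$\mathbb E\Big[\mathcal D_MF+F\Big\{p\,{\rm tr}M-{\rm tr}(X^TXM)+n\sum_{a\le j}\kappa_a\,w^a\!\cdot\! Mw^a-jn\,\kappa_{j+1}\,w^{j+1}\!\cdot\! Mw^{j+1}\Big\}\Big]=0 .$$

Let $V=v^1$, or $V=v^1-v^2$ if $j\ge2$. Let $\Phi$ be a bounded continuous function of $(\theta_{ab},A_{ab})_{a,b\le j}$. We choose $M=e_ie_l^T$ and $F=\Phi V_iV_l$, and sum over $i$ and $l$. Since $\mathcal D_MV=M^TV$, the derivative terms add up to $(n+1)\Phi|V|^2$. Dividing by $n$, we find for $N\to\infty$
$$\mathbb E\,\Phi\Big[T(V)-\sum_{a\le j}\kappa_a(w^a\cdot V)^2+j\,\kappa_{j+1}(w^{j+1}\cdot V)^2\Big]=0 . \tag{4.1}$$

Next take $j=1$ and $F=\Phi(\kappa_1)w^1_iw^1_l$, with $\Phi$ smooth and compactly supported. The derivative terms add up to $-(n+1)\Phi|w^1|^2$, plus a term containing $\Phi'$ whose expectation is bounded in $N$. For $N\to\infty$ this gives
$$\mathbb E\,\Phi(\kappa_1)\Big[(\alpha-1)|w^1|^2-|u^1|^2/n+\kappa_1|w^1|^4-\kappa_2q_{12}^2\Big]=0 . \tag{4.2}$$

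### 4.2 Translations of the Training Set

Now consider $X\to X+\varsigma\mathbf 1e_i^T$ at fixed $w^1$, with derivative $\partial_i$. All fields are shifted by the same amount, so $S^1$ is again unchanged. The same change of variables gives
$$\mathbb E\Big[\partial_iF+F\big\{-(X^T\mathbf 1)_i+n\chi_1w^1_i-n\chi_2w^2_i\big\}\Big]=0 .$$
We take $F=\Phi(\chi_1)w_i^1$, and then $F=v^1_i$, for which $\partial_iF=\sqrt{k/n}$. Summing over $i$ and dividing by $n$ gives, for $N\to\infty$,
$$\mathbb E\,\Phi(\chi_1)\big[-\mathbf 1\cdot u^1/n+\chi_1|w^1|^2-\chi_2q_{12}\big]=0, \tag{4.3}$$
$$\mathbb E[\mathbf 1\cdot Xv^1/n]-\sqrt{t'}=\mathbb E[\chi_1A_{11}-\chi_2A_{21}]. \tag{4.4}$$
Separating the terms $\mu=\nu$ in $\mathbf 1\cdot Xv^1$ shows that the left-hand side of (4.4) is $\alpha\sqrt{t'}\,\mathbb EU_1$.

### 4.3 Summary

It remains to send $\varepsilon\to0$. At fixed small $\varepsilon$ the limiting variables $\kappa_a$ and $\chi_a$ are bounded, because $\Delta\le\sqrt\varepsilon$. Up to errors vanishing with $\varepsilon$ we have
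$$|w|=1,\qquad |u|^2/n=\alpha+\rho(1+s),\qquad \mathbf 1\cdot u/n=\lambda t .$$
Read (4.2) and (4.3) as statements about conditional expectations, take essential suprema, and use $q_{12}^2\le1-h/2$. This gives $\|\kappa_1\|_\infty,\|\chi_1\|_\infty\le5/h$ for all small $\varepsilon$.

The relations therefore pass to every sub-shell limit. With $\mathcal F_j$ generated by $(\theta_{ab},A_{ab})_{a,b\le j}$, they read
$$\mathbb E[T(V)|\mathcal F_j]=\mathbb E\Big[\sum_{a\le j}\kappa_a(w^a\cdot V)^2-j\,\kappa_{j+1}(w^{j+1}\cdot V)^2\,\Big|\,\mathcal F_j\Big], \tag{4.5}$$
$$\kappa_1=1+\rho(1+s)+\mathbb E[\kappa_2q_{12}^2|\kappa_1],\qquad \chi_1=\lambda t+\mathbb E[\chi_2q_{12}|\chi_1], \tag{4.6}$$
$$\alpha\sqrt{t'}\;\mathbb EU_1=\mathbb E[\chi_2(A-A_{21})]. \tag{4.7}$$
No assumption on the replica structure has been made.

## 5 Applications and Tests

### 5.1 The One-Step Solution

Suppose first that $\beta_\infty<\infty$, and put $m=\min(1,1/\beta_\infty)$. Then $\rho\to0$ and $h/\rho\to m$. Since $|q_{12}|\le2\rho$, equations (4.6) give
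$$\kappa_a=1+o(1),\qquad \chi_a=\lambda t\,(1+o(1)). \tag{5.1}$$

Write $a\sim b$ if $\theta_{ab}>\frac12$. This is an equivalence relation, because $1-\theta$ is a metric and by (3.11) takes only values near 0 and 1. Let $n_a$ be the size of the class of $a$ among the first $j$ replicas.

We insert (3.2), (3.10) and (5.1) into (4.5), with $V=v^1$, and divide by $\rho$. The result is
$$m=n_1-j\Pr(j+1\sim1\,|\,\mathcal F_j)+o(1).$$
By symmetry, for every $a\le j$,
$$\Pr(j+1\sim a\,|\,\mathcal F_j)=\frac{n_a-m}{j}+o(1). \tag{5.2}$$
If $r$ classes are present, a new one is thus opened with probability $rm/j+o(1)$. By induction on $j$, a given partition of $j$ replicas into classes of sizes $j_1,\ldots,j_r$ has limiting probability
$$\frac{m^{r-1}(r-1)!}{(j-1)!}\prod_{i=1}^r\ \prod_{l=1}^{j_i-1}(l-m). \tag{5.3}$$
For $m<1$ this is the law obtained by sampling from Poisson–Dirichlet weights with parameter $m$ (Pitman, 2006), that is, Parisi's one-step scheme (Mézard et al, 1987).

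To express this in terms of time, let $d\to0$ and $t=8\tau d^2\log(1/d)$. Then $\rho\sim t/d$ and $\log(1/t)\sim2\log(1/d)$, so $\beta^2\to\tau$. Together with (3.11) we have proved:

**Theorem 1.** *Consider the sub-shell (2.3) of on-line Hebbian learning with Gaussian inputs. Fix $\alpha,\tau>0$, put $t_c=8d^2\log(1/d)$ and $t=\tau t_c$, and take any sub-shell limit for each $d$. As $d\to0$, the arrays $(q_{ab}/\rho)_{a\ne b}$ and $(\theta_{ab})_{a\ne b}$ converge jointly in law to the indicator array of the random partition (5.3), with*
$$m=\min\big(1,\sqrt{t_c/t}\,\big).$$
*In particular, the law of $q_{12}/\rho$ tends to $m\,\delta_0+(1-m)\,\delta_1$.*

The overlap scale $\rho$ is small in this limit. The overlaps $\theta_{ab}$ are not rescaled.

### 5.2 Failure of Replica Symmetry Beyond the Onset

For $1<\beta_\infty<\infty$ the previous subsection shows that $q_{12}$ is random when $t$ is small. For $\beta_\infty=\infty$, which includes zero initial weights, $h/\rho$ tends to zero and is lost in the error term of (5.2). We use instead a stability argument in the spirit of de Almeida and Thouless (1978).

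Suppose that along a sequence (3.1) with $\beta_\infty=\infty$ there are sub-shell limits in which $q_{12}$ equals a constant $q$. The first equation of (4.6) is a contraction in the supremum norm. Hence all $\kappa_a$ equal the constant
$$\kappa=\frac{1+\rho(1+s)}{1-q^2},\qquad 1\le\kappa\le4/h .$$

Let $C$ be the covariance matrix of $w$ under (2.3). Before the limits are taken,
$$4\,{\rm tr}\,C^2=\langle(q_{13}-q_{14}-q_{23}+q_{24})^2\rangle,\qquad \langle(A_{21}-A_{31})^2\rangle\le2\|C\|\,\langle|v^1|^2\rangle .$$
The expectation of the first expression vanishes in the limit. Therefore $A_{31}=A_{21}$ almost surely.

Now (4.5), with $j=2$ and $V=v^1$, combined with (3.10), gives the almost sure relation
$$\kappa\,(A^2-A_{21}^2)=h(1+o(1)).$$
Since $h/\kappa=o(\rho)$, equation (3.2) forces $\theta_{12}=1-o(1)$ and $A+A_{21}=2\sqrt\rho\,(1+o(1))$. By symmetry, for all $a\ne b$,
$$A-A_{ab}=D\,(1+o(1)),\qquad D=\frac{h}{2\kappa\sqrt\rho}\ \ge\ \frac{h^2}{8}. \tag{5.4}$$

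Next take $j=2$ and $V=v^1-v^2$. By (5.4),
$$w^1\cdot V=D(1+o(1)),\qquad w^2\cdot V=-D(1+o(1)),\qquad w^3\cdot V=o(D).$$
So (4.5) requires
$$\mathbb E\,T(v^1-v^2)=2\kappa D^2(1+o(1))=\frac{hD}{\sqrt\rho}\,(1+o(1)). \tag{5.5}$$

On the other hand $t^4=o(D)$, so (3.3) and (5.4) give $1-\theta_{12}\le5D/\sqrt\rho$. By (3.12) we then have $T(v^1-v^2)=o(hD/\sqrt\rho)$, which contradicts (5.5).

Every sequence with $t\to0$ and $\beta\ge1+\delta$ has a subsequence of the form (3.1) with $\beta_\infty>1$. For $d=0$ we have $\rho=1/(1+s)$, so that $\beta\to\infty$. We conclude:

**Theorem 2.** *For all $\alpha,\delta>0$ there is a $t_0>0$ with the following property. If $0<t\le t_0$, $d\ge0$ and*
$$\frac{t}{d+t+t^2/\alpha}\ \ge\ 2(1+\delta)\sqrt{t\log(1/t)},$$
*then there is no sub-shell limit of (2.3) in which $q_{12}$ is almost surely constant. In particular, for on-line Hebbian learning with Gaussian inputs started from $J=0$, replica symmetry is broken at all sufficiently small $t>0$, for every learning rate.*

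### 5.3 Comparison with the Exact Dynamics

We now ask whether a correct treatment of RSB would make the closure exact. Put $\tilde x_\mu={\rm sgn}(y_\mu)(x_\mu-Ry_\mu)=\sqrt{Q-R^2}\,u_\mu$. Presenting question $\nu$ adds $\eta\,g^\mu\cdot g^\nu/N$ to $\tilde x_\mu$.

Let $f$ have bounded derivatives of orders one to three. The observable $p^{-1}\sum_\mu f(\tilde x_\mu)$ is a functional of $R$ and $P$. For $N\to\infty$ its expected rate of change in a given state is
$$\frac1p\sum_\mu\Big[\frac{f(\tilde x_\mu+\eta)-f(\tilde x_\mu)}{\alpha}+\frac{\eta^2}2f''(\tilde x_\mu)\Big]+\frac{\eta}{p^2}\sum_{\mu\ne\nu}f'(\tilde x_\mu)\,g^\mu\cdot g^\nu . \tag{5.6}$$
The first sum includes the jump term and is fixed by the order parameters. The second is the Green's function term, which the theory replaces by its sub-shell average.

Let $f'$ approach, in mean square under (2.1), the step function that selects the fraction $k/p$ of largest fields. Since $\|X\|^2=O(n)$, the second sum approaches $\eta(k/p)U_{S(w)}$, uniformly over the sub-shell and also for the true student. An exact closure must therefore reproduce the true value of $U$.

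For the true student, $S(w)$ differs in $O(t^{10})n$ places from the set of questions actually presented. That set is independent of $X$, so its $U$ has mean zero and a variance that vanishes as $N\to\infty$. By Cauchy–Schwarz, the difference between the two sets changes $U$ by $O(t^4)$.

In the sub-shell, in the limit of Theorem 1, we have $\mathbb E(A-A_{21})=\sqrt\rho\,(m+o(1))$. Inserting this and (5.1) into (4.7) gives $\mathbb EU_1=(\rho m/\alpha)(1+o(1))$. We have proved:

**Theorem 3.** *In the setting and the limit of Theorem 1, every sub-shell limit has*
$$\mathbb EU_1=\frac{2+o(1)}{\alpha}\,\min(1,\sqrt\tau)\,\sqrt{t\log(1/t)},$$
*whereas the learning process itself has $U=O(t^4)$. Hence, for all $\alpha,\tau>0$ and all sufficiently small $d>0$, the exact trajectory of $\{Q,R,P\}$ violates the equipartitioned equation for $P$ at time $\tau t_c$. This holds with the jump term included and the sub-shell average evaluated exactly.*

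RSB reduces the spurious drift from $\rho/\alpha$ to $m\rho/\alpha$, but does not remove it.

### 5.4 Comparison with Locally Gaussian Solutions

For batch Hebbian learning with $d>0$, and also in the approximate on-line solution of Coolen and Saad (1998), the law (2.1) is replaced by
$$\mathsf u=\sqrt{q_0/\alpha}+\mathsf z,\qquad q_0=\frac{\eta^2t^2}{\alpha(Q-R^2)}<1 .$$
Let $v_0=X^T\mathbf 1/\sqrt{np}$, so that $|v_0|\to1$. The constraint on the mean of $u$ fixes $w\cdot v_0=\sqrt{q_0}$. It confines the sub-shell to a ball with centre $\sqrt{q_0}\,v_0$ and squared radius $1-q_0$.

Conversely, a uniformly random unit vector with this projection on $v_0$ has the required fields w.h.p., because the part of $X$ orthogonal to $\mathbf 1$ is independent of $v_0$. The sub-shell thus fills the ball to exponential order. The overlap argument of section 3.3 then gives $q_{12}=q_0$, which is the value found by Coolen and Saad.

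These sub-shells are therefore replica symmetric for all $\alpha$ and $t$. The transition is caused by the discreteness of the presentations, and the locally Gaussian Hebbian solution cannot detect it.

## 6 Discussion

We have shown that, for Gaussian inputs, small initial weights and early times, the sub-shell of on-line Hebbian learning is a spin glass for every $\alpha$. The learning process itself is only a sum of independent increments. The glassiness is introduced by equipartitioning, which forgets which questions were presented and replaces them by an unusually well aligned set. Beyond $t_c$ this set is, to leading order, the best aligned one in the training set. RSB is then needed to evaluate the closure, and near the onset we have shown that it does not suffice to make the closure exact.

Several questions remain open.

*(i) Fine structure at fixed parameters.* Theorem 1 resolves overlaps on the scale $\rho$, as $d\to0$. It does not exclude further symmetry breaking on finer scales, either within the clusters or before $t_c$.

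*(ii) The overlap distribution for zero initial weights.* We have proved that $q_{12}$ is random and lies near 0 or 1. The random energy picture suggests that the peak near 0 has weight asymptotic to $4t\log(1/t)$. We have not proved that this peak is present.

*(iii) The full phase boundary.* Our estimates need small $t$ and $d$. They do not cover the simulations of Coolen and Saad, which have $d=1$, and they do not say whether RS is restored at later times.

*(iv) Binary inputs and other rules.* Section 4 uses the Gaussian law of the inputs, but relations (4.1)–(4.4) hold for any prescribed field distribution. The Hebb rule enters through (2.1). We expect a similar transition for other on-line rules whose first updates are large compared with the initial fields.
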